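# A Short Proof of Würker's Theorem on Convexity of Implicit Functions

Claude

*Autonomous unpublished manuscript*

Let $y=y(x)$, $x\in\mathbb R^n$, be defined implicitly by $m$ equations $G_i(x,y)=0$ with convex $C^1$ functions $G_i$ whose Jacobian with respect to $y$ is invertible at a base point. Würker's theorem states that if the graph of $y$ lies in an affine manifold of dimension $n+1$, then every component of $y$ is convex or concave. We deduce this from the intermediate value theorem on one line segment, using only continuity of $y$ and differentiability of $G$ at the base point.

Würker's second criterion, which concerns $C^1$ solutions and needs no dimension assumption, is identified as a sign condition on a row of the inverse Jacobian and is proved without dual cones.

*Keywords:* convex function, implicit function, intermediate value theorem

*2020 Mathematics Subject Classification:* 26B10, 26B25

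## 1. Introduction

Eliminating variables from an optimization problem by means of equality constraints raises the question whether the eliminated variables depend convexly on the remaining ones. We study this question for the system

$$G(x,y)=\mathbf 0,\qquad G=(G_1,\dots,G_m),\quad x\in\mathbb R^n,\ y\in\mathbb R^m, \tag{1}$$

with convex functions $G_i$. For $m>1$ a component of the solution may be neither convex nor concave. The main theorem of Würker [7, Theorem 2.1] excludes this for a regular solution whose graph lies in an affine manifold of dimension $n+1$.

The proof in [7] starts from a theorem on the boundaries of convex level sets [4, Theorem 17.5] and takes supporting halfspaces at all points of the graph. The resulting inequalities are divided by a directional derivative, whose sign has to be constant on the whole neighborhood, and convexity is then read off from a tangent inequality. Kumar, Narasimhan and Cotter [3, Proposition 1] adapt Würker's result to one convex equation that is strictly decreasing in $y$ and has a $C^1$ solution. Earlier work on the case $m=1$ is contained in [1] and [2], which we know only through [7].

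For one equation that is strictly monotone in $y$ there is also a folklore argument. It observes that $G\le 0$ on the chords of the graph, and uses monotonicity to compare each chord point with the graph point above or below it. We keep the observation about chords, and we follow [7] in selecting one equation by the invertibility of the Jacobian. The simplification is to compare all chord points with *one fixed point* $q$ at which the selected function is negative. The open segment from a chord point to $q$ cannot meet the graph, so all chords lie on the same side of the graph as $q$. This requires no supporting halfspaces, no monotonicity and no shrinking of the neighborhood.

Section 2 contains this proof and a short proof of the other convexity criterion, [7, Theorem 2.6]. The results of [7, Section 3] on gradients in additively separated systems are not treated here. We first recall the implicit function theorem, which provides the setting.

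**Theorem 1.1.** *Let $W\subseteq\mathbb R^{n+m}$ be open and $G:W\to\mathbb R^m$ of class $C^1$. Suppose that $G(\overline x,\overline y)=\mathbf 0$ and that $\nabla_yG(\overline x,\overline y)$ is invertible. Then on some open ball $U$ around $\overline x$ there is a $C^1$ function $y:U\to\mathbb R^m$ with $y(\overline x)=\overline y$ whose graph is the solution set of (1) in a neighborhood of $(\overline x,\overline y)$. For $x\in U$ the matrix $A(x):=\nabla_yG(x,y(x))$ is invertible, and the Jacobian $y'(x)$ satisfies*

$$\nabla_xG(x,y(x))+A(x)\,y'(x)=\mathbf 0. \tag{2}$$

**Remark.** See, for example, [6, Theorem 9.28].

## 2. Convex systems and their solution functions

**Theorem 2.1.** *Let $G_1,\dots,G_m$ be convex on a convex neighborhood $W$ of $(\overline x,\overline y)$, and let $G$ be differentiable at $(\overline x,\overline y)$ with $\nabla_yG(\overline x,\overline y)$ invertible. Let $U$ be any convex neighborhood of $\overline x$ and $y:U\to\mathbb R^m$ a continuous function with $y(\overline x)=\overline y$. Suppose that*

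$$Y:=\{(x,y(x)):x\in U\}\subseteq H\cap W \tag{3}$$

*for an affine manifold $H$ of dimension $n+1$, and that $G=\mathbf 0$ on $Y$. Then each component $y_k$ is convex on $U$ or concave on $U$.*

**Proof.** The projection $(x,z)\mapsto x$ maps $H$ onto $\mathbb R^n$, because the image is affine and contains $U$. As $\dim H=n+1$, its fibers in $H$ are parallel lines. Let $(\mathbf 0,d)$, $d\ne\mathbf 0$, be their direction. Since $\nabla_yG(\overline x,\overline y)\,d\neq\mathbf 0$, for some $i$ the function $\tau\mapsto G_i(\overline x,\overline y+\tau d)$ has a nonzero derivative at its zero $\tau=0$. After multiplying $d$ by a small number of suitable sign, we therefore have

$$q:=(\overline x,\overline y+d)\in W,\qquad G_i(q)<0. \tag{4}$$

The convex set $D:=\{(x,z)\in H\cap W:x\in U\}$ contains $Y$ and $q$. Every $(x,z)\in D$ lies on the same fiber as $(x,y(x))$, so

$$z-y(x)=s(x,z)\,d \tag{5}$$

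defines a continuous function $s:D\to\mathbb R$. Its zero set is $Y$, and $s(q)=1$.

Consider a chord point $p=(1-\lambda)(a,y(a))+\lambda(b,y(b))$, where $a,b\in U$ and $\lambda\in[0,1]$. Convexity gives $G_i(p)\le0$, and then (4) gives $G_i<0$ at all points strictly between $p$ and $q$. These points are not in $Y$, so $s$ has no zero among them. Since $s(q)=1$, the intermediate value theorem yields $s(p)\ge0$. At the point $p$, equation (5) reads

$$(1-\lambda)\,y(a)+\lambda\,y(b)-y\big((1-\lambda)a+\lambda b\big)=s(p)\,d .$$

Hence $y_k$ is convex if $d_k\ge0$ and concave if $d_k\le0$. $\square$

**Remark.** Würker's theorem [7, Theorem 2.1] is the special case in which $G$ is of class $C^1$ and $y$ is given by the implicit function theorem. As usual, neighborhoods on which functions are said to be convex are understood to be convex sets.

**Remark.** The derivative served only to find $q$. The assumptions on it can be omitted if $G$ has no zeros in $D$ outside $Y$. Indeed, if all chords of $Y$ lie in $Y$, then $y$ is affine. Otherwise take a chord point $q\notin Y$. Then $G(q)\le\mathbf 0$ and $G(q)\ne\mathbf 0$, so $G_i(q)<0$ for some $i$. Scale $d$ so that $s(q)=1$, and the last paragraph of the proof applies unchanged.

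In [7, formula (4)] the manifold $H$ is written as the product of $\mathbb R^n$ and a line in $\mathbb R^m$. The next example shows that this form does not follow from (3). It can be reached by first subtracting a linear function of $x$ from $y$, a reduction that the proof above does not need.

**Example 2.2.** Let $n=1$, $m=2$, $(\overline x,\overline y)=\mathbf 0$ and

$$G_1(x,y)=x^2-y_1,\qquad G_2(x,y)=y_1+y_2-x .$$

The solution is $y(x)=(x^2,\,x-x^2)$. Its graph spans the plane $H=\{y_1+y_2=x\}$, but its values do not lie on a line. In (4) we can take $i=1$ and $d=(1,-1)$. Accordingly, $y_1$ is convex and $y_2$ is concave.

The dimension in (3) cannot be raised to $n+2$, as shown in [7, Example 2.4]. Polynomials suffice to see this.

**Example 2.3.** Let $n=1$, $m=2$, $(\overline x,\overline y)=\mathbf 0$ and

$$G_1(x,y)=x^2+x^3-y_1-y_2,\qquad G_2(x,y)=x^2-y_1 .$$

Both functions are convex for $|x|<\frac13$, and $\det\nabla_yG=-1$. The solution is $y(x)=(x^2,x^3)$, whose second component is neither convex nor concave on any neighborhood of $0$.

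Without (3), individual components can still be handled by Würker's second criterion. We state it in terms of the inverse Jacobian and verify afterwards that the conditions are the same as in [7]. Combining the gradient inequality with signs of an inverse Jacobian is a familiar device in the theory of Newton's method for convex maps (cf. [5, Section 13.3]).

**Theorem 2.4.** *Let $G_1,\dots,G_m$ be convex $C^1$ functions on an open convex set $W$, and let $y$ be a $C^1$ solution of (1) on an open set $U$, with graph in $W$. Fix an index $k$ and a point $x\in U$ at which $A(x)=\nabla_yG(x,y(x))$ is invertible. Let $w=(w_1,\dots,w_m)$ be the $k$-th row of $A(x)^{-1}$.*

(i) *If all $w_i<0$, then $y_k$ is convex near $x$.*

(ii) *If all $w_i\le0$, then $y_k(x^*)\ge y_k(x)+\langle\nabla y_k(x),x^*-x\rangle$ for all $x^*\in U$.*

(iii) *If all $w_i>0$, then $y_k$ is concave near $x$.*

(iv) *If all $w_i\ge0$, then $y_k(x^*)\le y_k(x)+\langle\nabla y_k(x),x^*-x\rangle$ for all $x^*\in U$.*

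**Proof.** Put $r:=y(x^*)-y(x)-y'(x)(x^*-x)$. Identity (2) holds by the chain rule. Together with the gradient inequality for the convex functions $G_i$ it gives, componentwise,

$$\begin{aligned}\mathbf 0&=G(x^*,y(x^*))-G(x,y(x))\\&\ge\nabla_xG(x,y(x))(x^*-x)+A(x)\big(y(x^*)-y(x)\big)=A(x)\,r .\end{aligned}$$

Since $r_k=\langle w,A(x)r\rangle$, assertions (ii) and (iv) follow.

By continuity, invertibility of $A$ and strict signs of the $w_i$ persist on a ball around $x$. In case (i) the function $y_k$ thus lies above all its tangent planes on this ball, and so is convex there. Case (iii) follows from (iv) in the same way. $\square$

**Remark.** In [7, Theorem 2.6] the sign conditions are imposed on the numbers $\langle d^k,z^i\rangle$. Here $d^k=(\nabla y_k(x),-e^k)$, where $e^k$ is the $k$-th unit vector, and the $z^i$ are generators of a dual cone, chosen so that

$$\langle\nabla G_j(x,y(x)),z^i\rangle=-\delta_{ij}.$$

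Their definition requires linearly independent gradients $\nabla G_j(x,y(x))$, which by (2) is equivalent to invertibility of $A(x)$. Moreover, (2) gives $\sum_jw_j\nabla G_j(x,y(x))=-d^k$, and hence

$$\langle d^k,z^i\rangle=w_i,\qquad i=1,\dots,m .$$

So Theorem 2.4 contains all four assertions of [7, Theorem 2.6], and the description of the dual cone in [7, Lemma 2.5] is not needed.

**Example 2.5.** For the system of Example 2.3 we have

$$A(x)^{-1}=\begin{pmatrix}0&-1\\-1&1\end{pmatrix}.$$

The first row is nonpositive, so by (ii) the component $y_1$ lies above all its tangents and is convex for $|x|<\frac13$. The second row has mixed signs, and none of the four assertions applies to $y_2(x)=x^3$.

## References

[1] Z. Balogh, G. Kassay: On convexity of implicit functions, Preprint, Babeş-Bolyai Univ., Fac. Math. Phys., Res. Semin., No. 7 (1990) 77–82.

[2] L. Grygarová: The implicit function theorem for a convex function, Seminarber., Humboldt-Univ. Berlin, Sekt. Math. 94 (1988) 45–58.

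[3] A. Kumar, H. Narasimhan, A. Cotter: Implicit rate-constrained optimization of non-decomposable objectives, Proc. 38th International Conference on Machine Learning (2021), arXiv:2107.10960.

[4] F. Nožička, L. Grygarová, K. Lommatzsch: Geometrie konvexer Mengen und konvexe Analysis, Akademie-Verlag, Berlin, 1988.

[5] J. M. Ortega, W. C. Rheinboldt: Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[6] W. Rudin: Principles of Mathematical Analysis, 3rd ed., McGraw-Hill, New York, 1976.

[7] U. Würker: Convexity properties of some implicit functions, J. Convex Analysis 8 (2001) 241–253.
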